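\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{A Note On the Spectral Norm of a Tall Sparse Matrix\\ at Very High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\gamma>0$ there is a constant $C$ such that the Gram matrix of an
$n\times d$ matrix $A$, with any sparsity pattern, can be formed exactly from
$O(\nnz(A)d^\gamma+d^C)$ products of linear forms. This gives a deterministic
algorithm that finds $L$ bits of the spectral norm of a matrix with $L$-bit
entries in $\Ot\bigl((\nnz(A)d^\gamma+d^C)(L+d^C)\bigr)$ bit operations. When
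$\nnz(A)$ and $L$ both exceed $d^C$, this is within a factor $\Ot(d^\gamma)$ of
the length of the input, where the standard method loses a factor $\sqrt d$.
We do not improve the running time for a single matrix with short entries.
\end{abstract}

\section{Introduction}

Let $A$ be an $n\times d$ matrix with $\nnz(A)$ non-zero entries, where $n$ is
much larger than $d$. We want its spectral norm
$\norm A=\max_{\norm x=1}\norm{Ax}$ to relative error $\epsilon$.
Magdon-Ismail~\cite{MI} showed that row sampling followed by power iteration
takes time $O(\nnz(A))+\mathrm{poly}(d/\epsilon)$. We ask whether the cost per
non-zero entry can stay almost independent of $d$ with no randomness, no
spectral gap, and only a logarithmic dependence on $1/\epsilon$. We show that
it can if one counts multiplications. We also show that it can in total running
time, once the number of bits of precision is a large enough polynomial in $d$.

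Iterative methods, from the power and Lanczos methods~\cite{KW} to
shift-and-invert preconditioning~\cite{GHJ}, have bounds that are polynomial in
$1/\epsilon$ or in an inverse gap. For regression, a constant accuracy sketch
is a good preconditioner and removes this dependence~\cite{CW}, but such a
sketch need not precondition $\lambda I-A\transp A$. The alternative is to form
$A\transp A$ exactly. (The impossibility result for deterministic algorithms
quoted in \cite{MI} concerns access to $A$ through matrix--vector products, so
it does not apply.) The best published bound that we know for this task is
\begin{equation}\label{eq:old}
O\bigl(\nnz(A)\,d^{1/2+\gamma}\bigr)+\mathrm{poly}(d)
\end{equation}
multiplications, for any fixed $\gamma>0$. It comes from the split of Yuster
and Zwick~\cite{YZ}: take outer products of the rows with at most $\sqrt d$
non-zeros, and treat the other rows as dense, at a cost of $d^{1+\gamma}$ each
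by the theorem of Lotti and Romani~\cite{LR}. See \cite{ABFK} for the general
theory of sparse products. We remove the factor $\sqrt d$ from \eqref{eq:old}.

We state running times in terms of
\[
\tau(L)=\bigl(\nnz(A)\,d^{\gamma}+d^{C}\bigr)\bigl(L+d^{C}\bigr).
\]
Constants may depend on $\gamma$, and $\Ot$ hides factors that are
polylogarithmic in the dimensions and the length of the input. A matrix is
given as the list of its non-zero entries.

\begin{theorem}\label{thm:time}
For every $\gamma>0$ there are a constant $C$ and deterministic algorithms for
the following two tasks.
\begin{enumerate}
\item[(a)] Given $A\in\mathbb Z^{n\times d}$ with entries smaller than $2^L$ in
absolute value, compute, in $\Ot(\tau(L))$ bit operations, the matrix
$A\transp A$ and a number $\tilde\sigma^2$ with
\[
(1-2^{-L})\norm A^2\le\tilde\sigma^2\le(1+2^{-L})\norm A^2 .
\]
\item[(b)] Given $T$ real matrices with the same sparsity pattern as $A$,
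compute all $T$ Gram matrices exactly in $\Ot(\tau(T))$ arithmetic operations,
additions included.
\end{enumerate}
\end{theorem}

If $\nnz(A)\ge d^C$ and $L\ge d^C$, the time in (a) is
$\Ot(\nnz(A)\,L\,d^\gamma)$. The input can have $\nnz(A)L$ bits, and
\eqref{eq:old} gives $\Ot(\nnz(A)\,L\,d^{1/2+\gamma})$. For a real matrix,
scale the largest absolute entry into $[2^{L-1},2^L)$ and truncate to integers.
This moves the norm by at most $\sqrt{\nnz(A)}$, so
$L=\log_2(\sqrt{\nnz(A)}/\epsilon)+O(1)$ gives relative error $\epsilon$.

Theorem~\ref{thm:time} rests on an algebraic fact that has no condition on
precision. Let $\Omega\subseteq[n]\times[d]$ be a sparsity pattern. A
\emph{scheme with $r$ products} for $\Omega$ is an identity
\begin{equation}\label{eq:scheme}
X\transp Y=\sum_{j=1}^r\phi_j(X)\,\psi_j(Y)\,W_j ,
\end{equation}
valid for all $X,Y$ that vanish outside $\Omega$, in which the $\phi_j,\psi_j$
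are integer linear forms and the $W_j$ are fixed integer $d\times d$ matrices.

\begin{theorem}\label{thm:rank}
For every $\gamma>0$ there is a constant $C$ such that every pattern
$\Omega\subseteq[n]\times[d]$ has a scheme with $O(|\Omega|\,d^\gamma+d^C)$
products.
\end{theorem}

Every scheme has $r\ge|\Omega|$. Otherwise some real $X\ne0$ on $\Omega$ is
annihilated by all the $\phi_j$, and \eqref{eq:scheme} gives $X\transp X=0$.
So for $|\Omega|\ge d^C$, Theorem~\ref{thm:rank} determines the bilinear
complexity of the sparse product up to a factor $O(d^\gamma)$. The full pattern
gives back the Lotti--Romani theorem. Grouping rows with equal supports would
reduce the general case to that one, but with an additive term exponential in
$d$. Here no two rows need to have the same support.

The results have two limitations. The constant $C$ is far too large for
practical use. Also, evaluating the linear forms takes many additions, and we
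can hide their cost only by spreading it over many digits or many matrices.
Whether a single matrix with short entries can be handled in total time
$\nnz(A)d^\gamma+\mathrm{poly}(d)$ remains open.

Several ingredients are borrowed. We lay the rows out on a grid in the way that
underlies the tensor powers of Sch\"onhage's identity~\cite{Sch}. Multiplying
sums and then cancelling the cross terms is Pan's trilinear
aggregation~\cite{Pan80}. The idea of dividing the products into a few shared
ones and a few for each position of a sparse set comes from Alman and
Vassilevska Williams~\cite{AVW}, who compute a sparse set of \emph{outputs} of
a thin dense product. For us both \emph{inputs} are large and sparse. The new
step is identity \eqref{eq:delta} below. Together with a Nisan--Wigderson
design~\cite{NW}, it charges every cross term to a single non-zero entry of one
of the two inputs.

\section{Computing the Spectral Norm}

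The algorithm proceeds in two stages.
\begin{enumerate}
\item Discard the zero rows of $A$ and cut the rest into blocks of
$\mathrm{poly}(d)$ rows. Find the Gram matrix of each block from a scheme for
its pattern, and add these matrices.
\item Approximate the largest root of the characteristic polynomial of the sum.
\end{enumerate}
After adding zero columns we may assume that $d=2^m$ with $m\ge1$. Write $H$
for the binary entropy function. The main work is in the following lemma, whose
proof we give last.

\begin{lemma}\label{lem:block}
Fix $0<\beta<1/2$ and let $h=\lceil 8^{1/\beta}\rceil$. Every pattern $\Omega$
with $d^{2h}$ rows and $d=2^m$ columns has a scheme with at most
\[
d^{2h}+(4m+1)\,d^{H(\beta)}\,|\Omega|
\]
products. The forms $\phi_j,\psi_j$ have coefficients in $\{0,1\}$, the entries
of the $W_j$ are at most $d^3$ in absolute value, and the scheme can be
constructed deterministically in time $d^{O(h)}$.
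\end{lemma}

Theorem~\ref{thm:rank} follows directly. Choose $\beta$ with
$H(\beta)\le\gamma/3$. At most $|\Omega|$ rows are non-empty, so they fit into
at most $1+|\Omega|/d^{2h}$ blocks, the last one padded with empty rows. The
sum of the schemes for the blocks has at most
\begin{equation}\label{eq:count}
|\Omega|+d^{2h}+(4m+1)\,d^{\gamma/3}|\Omega|
=O\bigl(|\Omega|\,d^{\gamma/2}+d^{2h}\bigr)
\end{equation}
products.

To evaluate the linear forms we use the dense case, which says that one matrix
can be applied to many vectors at almost linear cost per vector. We include the
standard deduction because we need to control the size of the integers.

\begin{corollary}[Lotti and Romani \cite{LR}]\label{cor:dense}
For every $\eta>0$ there is a constant $k$ such that, for $g\ge2$, a $g\times g$
matrix can be multiplied by a $g\times T$ matrix in $O(g^{1+\eta}(T+g^k))$
additions, subtractions and multiplications. If the inputs are integers of
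$O(\log g)$ bits, then so are all intermediate values.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rank} with $\gamma=\eta/2$, and let $k\ge1$ be an
integer at least as large as its constant. For $b=a^k$, the full $b\times a$
pattern has a scheme with $O(a^{1+\eta/2}b)$ products. Fix $a\ge2$ so large
that this number is at most $\rho=a^{1+\eta}b$. Take the inner product of
\eqref{eq:scheme} with an $a\times a$ matrix $M$, and compare the coefficients
of $X_{iu}$. If $c_{j,iu}$ is the coefficient of $X_{iu}$ in $\phi_j$, then
\[
(MY\transp)_{ui}=\sum_j c_{j,iu}\,\langle W_j,M\rangle\,\psi_j(Y).
\]
This multiplies an $a\times a$ matrix by an $a\times b$ matrix with at most
$\rho$ products, and it remains valid when the entries are themselves matrices.
With $s$ levels of recursion, the cost of multiplying an $a^s\times a^s$ matrix
by an $a^s\times b^s$ matrix satisfies $t(s)\le\rho\,t(s-1)+O((ab)^s)$. Since
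$ab<\rho$, we get $t(s)=O(\rho^s)$.

Take $s=\lceil\log_a g\rceil$ and split the $T$ columns into groups of $b^s$.
The total cost is $O((T/b^s+1)\rho^s)=O(g^{1+\eta}(T+g^k))$. The linear
combinations at each level increase magnitudes by a constant factor, and two
non-constant values are multiplied only at the bottom level. This gives the
bound on the number of bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Assume $A\ne0$, and take $\beta$, $h$ and the blocks as in \eqref{eq:count}.
Consider a block with pattern $\Omega'$, and let $g$ be the integer part of the
bound in Lemma~\ref{lem:block}. Then $g\ge\max(|\Omega'|,d^2)$. Also
$g\le d^{2h+6}$, because $|\Omega'|\le d^{2h+1}$ and $4m+1\le d^3$. Let $x$ be
the vector of non-zero entries of the block. The scheme expresses the Gram
matrix of the block, read as a vector, in the form
\begin{equation}\label{eq:eval}
W\bigl((\Phi x)\circ(\Psi x)\bigr),
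\end{equation}
where $\circ$ is the entrywise product. The integer matrices $\Phi,\Psi,W$
depend only on $\Omega'$, have entries of $O(\log g)$ bits, and can be padded
with zeros to size $g\times g$. We use Corollary~\ref{cor:dense} with
$\eta=\gamma/(4h+12)$, so that $g^\eta\le d^{\gamma/2}$ and $g^k\le d^{c}$ for
the constant $c=(2h+6)k$.

For (b), the $T$ inputs share $\Phi$, $\Psi$ and $W$. So all $T$ instances of
\eqref{eq:eval} together cost $O(g\,d^{\gamma/2}(T+d^c))$ operations.

For (a), write $x=\sum_{i<L}2^ix^{(i)}$, where the vectors $x^{(i)}$ have
entries in $\{-1,0,1\}$. Apply $\Phi$ to all $L$ of these vectors at once by
Corollary~\ref{cor:dense}. Each entry of $\Phi x=\sum_i2^i\Phi x^{(i)}$ is then
found in $\Ot(L)$ bit operations by propagating carries. Do the same for
$\Psi x$. The at most $g$ entrywise products take $\Ot(L)$ bit operations each
by fast integer multiplication~\cite{SS}, and they have $O(L+\log d)$ bits.
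Split them into binary digits again and apply $W$ in the same way. The block
costs $\Ot(g\,d^{\gamma/2}(L+d^c))$ bit operations.

In both cases, since $g\ge d^2$, the bound also covers adding the result to a
running total. By \eqref{eq:count}, the values of $g$ over all blocks sum to
$O(\nnz(A)d^{\gamma/2}+d^{2h})$. There are at most $\nnz(A)$ blocks, so
constructing the schemes takes time $\nnz(A)d^{O(h)}$. For $C$ large enough,
the totals are $\Ot(\tau(T))$ and $\Ot(\tau(L))$.

It remains to carry out the second stage in (a). The entries of $A\transp A$
have $O(L+\log n)$ bits. Its characteristic polynomial can be found with
$\mathrm{poly}(d)$ ring operations~\cite{Ber} on integers of
$\mathrm{poly}(d)(L+\log n)$ bits. All roots of a monic integer polynomial of
degree $d$ with $B$-bit coefficients can be approximated to absolute error
$2^{-B}$, deterministically, in $\mathrm{poly}(d)\,\Ot(B)$ bit
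operations~\cite{Pan02}. Use this with $B\ge L$, and let $\tilde\sigma^2$ be the
largest real part of an approximate root. Then
$|\tilde\sigma^2-\norm A^2|\le2^{-L}\le2^{-L}\norm A^2$, since a non-zero integer
matrix has norm at least $1$. This stage costs $\mathrm{poly}(d)\,\Ot(L)$, which
is $\Ot(\tau(L))$ for $C$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $N=hm$. By Lemma~\ref{lem:design} below, there is a family $\cP$ of $d^2$
subsets of $[N]$, each of size $m$, such that
\begin{equation}\label{eq:design}
|P\cap R|\le\beta m\qquad\text{for distinct }P,R\in\cP .
\end{equation}
For a string $I\in\{0,1\}^N$, write $I_P$ for its substring on $P$, read in
increasing order, and $I_{-P}$ for its substring on the complement of $P$.

\medskip\noindent\emph{The layout.}
Index the $d$ columns by $\{0,1\}^m$, and let $e_u\in\mathbb Z^d$ be the
standard basis vector for column $u$. Index the rows, in any order, by the
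triples in $\cP\times\{0,1\}^{N-m}\times\{0,1\}^{N-m}$. There are
$d^2\,4^{N-m}=4^N=d^{2h}$ triples, as required. For each $P\in\cP$, define
three functions on the grid of pairs $(I,J)\in\{0,1\}^N\times\{0,1\}^N$:
\begin{align*}
X_P(I,J)&=\text{the entry of $X$ in row $(P,I_{-P},J_{-P})$ and column $I_P$},\\
Y_P(I,J)&=\text{the entry of $Y$ in row $(P,I_{-P},J_{-P})$ and column $J_P$},\\
E_P(I,J)&=e_{I_P}\,e_{J_P}\transp .
\end{align*}
The function $X_P$ does not depend on $J_P$, and the triples $(P,I,J_{-P})$
name each entry of $X$ exactly once. Likewise $Y_P$ does not depend on $I_P$,
and the triples $(P,I_{-P},J)$ name each entry of $Y$ exactly once. The triples
$(P,I,J)$ correspond one-to-one to choices of a row and an ordered pair of
columns. Hence
\begin{equation}\label{eq:target}
X\transp Y=\sum_{I,J}\ \sum_{P\in\cP}X_P\,Y_P\,E_P ,
\end{equation}
where we omit the argument $(I,J)$.

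\medskip\noindent\emph{The identity.}
Give the $d^2$ members of $\cP$ distinct labels in $\{0,1\}^{2m}$. For
$1\le\ell\le2m$ let
\begin{align*}
f_\ell(P,Q)&=\mathbf 1[\text{the labels of $P$ and $Q$ first differ at bit }\ell],\\
g_\ell(P,R)&=\mathbf 1[\text{the labels of $P$ and $R$ differ at bit }\ell],
\end{align*}
and let $f_0(P,Q)=\mathbf 1[P=Q]$ and $g_0(P,R)=\mathbf 1[P\ne R]$. Note that
$g_\ell(P,P)=0$ for every $\ell$. For all $P,Q,R\in\cP$,
\begin{equation}\label{eq:delta}
\mathbf 1[P=Q=R]
=1-\sum_{\ell=0}^{2m}f_\ell(P,Q)\,g_\ell(P,R)
  -\sum_{\ell=1}^{2m}f_\ell(P,Q)\,g_\ell(Q,R).
\end{equation}
If $P=Q$, only $f_0$ is non-zero and the right side is $1-\mathbf 1[P\ne R]$.
If $P\ne Q$, the right side is $1-g_\ell(P,R)-g_\ell(Q,R)$, where $\ell$ is the
first bit at which their labels differ. This is zero, because at that bit the
label of $R$ differs from exactly one of the two. So \eqref{eq:delta} holds.

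Define
\[
\widehat Y_{P,\ell}=\sum_Q f_\ell(P,Q)\,Y_Q,\qquad
\widehat X_{Q,\ell}=\sum_P f_\ell(P,Q)\,X_P,\qquad
\widehat E_{P,\ell}=\sum_R g_\ell(P,R)\,E_R .
\]
Multiply \eqref{eq:delta} by $X_PY_QE_R$, and sum over $P,Q,R$ and over the
grid. By \eqref{eq:target},
\begin{align}
X\transp Y
={}&\sum_{I,J}\Bigl(\sum_PX_P\Bigr)\Bigl(\sum_QY_Q\Bigr)\Bigl(\sum_RE_R\Bigr)
\label{eq:shared}\\
&-\sum_{\ell=0}^{2m}\ \sum_P\ \sum_{I,J}
X_P\,\widehat Y_{P,\ell}\,\widehat E_{P,\ell}
\label{eq:xside}\\
&-\sum_{\ell=1}^{2m}\ \sum_Q\ \sum_{I,J}
\widehat X_{Q,\ell}\,Y_Q\,\widehat E_{Q,\ell}.
\label{eq:yside}
\end{align}

\medskip\noindent\emph{Counting the products.}
The sum \eqref{eq:shared} is already of the form \eqref{eq:scheme}. It has one
product for each of the $4^N=d^{2h}$ grid points.

In \eqref{eq:xside}, fix $\ell$ and a triple $(P,I,J_{-P})$, so that only the
sum over $J_P$ remains. The triple names one entry $\xi$ of $X$, and
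$X_P(I,J)=\xi$ throughout the sum. If the position of $\xi$ is outside
$\Omega$, the sum is zero and we omit it.

Otherwise, regard $\widehat E_{P,\ell}$ as a function of the $m$ bits $J_P$.
Only sets $R\ne P$ contribute to it, since $g_\ell(P,P)=0$. Among these $m$
bits, $E_R$ depends only on those in $P\cap R$, and by \eqref{eq:design} there
are at most $\beta m$ of them. The multilinear expansion of
$\widehat E_{P,\ell}$ therefore has degree at most $\beta m$:
\[
\widehat E_{P,\ell}(I,J)
=\sum_{S\subseteq P,\ |S|\le\beta m}C_S\prod_{j\in S}J_j .
\]
The integer matrices $C_S$ depend on $\ell$ and on the fixed triple, but not on
$X$ or $Y$. It follows that
\begin{equation}\label{eq:private}
\sum_{J_P}X_P\,\widehat Y_{P,\ell}\,\widehat E_{P,\ell}
=\sum_{S\subseteq P,\ |S|\le\beta m}
\xi\cdot\Bigl(\sum_{J_P}\widehat Y_{P,\ell}(I,J)\prod_{j\in S}J_j\Bigr)\cdot C_S .
\end{equation}
Each term on the right is the product of an entry of $X$, a linear form in $Y$,
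and a fixed matrix. The number of terms is
$\sum_{i\le\beta m}\binom mi\le2^{H(\beta)m}=d^{H(\beta)}$. Thus
\eqref{eq:xside} needs at most $(2m+1)d^{H(\beta)}|\Omega|$ products.

For \eqref{eq:yside}, fix $\ell$ and a triple $(Q,I_{-Q},J)$. This names one
entry of $Y$, and we again omit the sum if its position is outside $\Omega$. By
the same argument, $\widehat E_{Q,\ell}$ has degree at most $\beta m$ in the
remaining bits $I_Q$. Thus \eqref{eq:yside} needs at most
$2m\,d^{H(\beta)}|\Omega|$ products. The three counts add up to the claimed
bound.

\medskip\noindent\emph{The coefficients.}
The linear form in \eqref{eq:private} is a sum of entries $Y_Q(I,J)$ over
distinct pairs $(Q,J)$. These are distinct entries of $Y$, so its coefficients
are $0$ or $1$. The same holds for the forms from \eqref{eq:shared} and
\eqref{eq:yside}. The matrices $\sum_RE_R$ and $\widehat E_{P,\ell}$ have
entries between $0$ and $|\cP|=d^2$. By M\"obius inversion, each $C_S$ is a
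signed sum of $2^{|S|}\le d$ values of $\widehat E_{P,\ell}$, so its entries are
at most $d^3$ in absolute value. All index sets above have size $d^{O(h)}$, so
the scheme can be written down in that time.

It remains to supply the family $\cP$.

\begin{lemma}[cf.\ \cite{NW}]\label{lem:design}
A family of $4^m$ subsets of $[hm]$, each of size $m$, that satisfies
\eqref{eq:design} can be found in time $d^{O(h)}$.
\end{lemma}

Identify $[hm]$ with $[m]\times[h]$, and a word $w\in[h]^m$ with the set
$\{(i,w_i):i\in[m]\}$. Two such sets meet in as many points as there are
positions where the words agree. Repeatedly select a word, and delete every
word that agrees with it in more than $\beta m$ positions. A deleted word is
determined by its set of agreements and by fewer than $(1-\beta)m$ other
letters. So each selection deletes at most $2^mh^{(1-\beta)m}$ words, and the
number of selections is at least
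\[
\frac{h^m}{2^m\,h^{(1-\beta)m}}=\Bigl(\frac{h^\beta}{2}\Bigr)^m\ge4^m .
\]
Keep the first $4^m$. The running time is polynomial in $h^m=d^{\log_2h}$.
\end{proof}

\end{document}
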